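\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsfonts}
\usepackage[fleqn]{amsmath}

\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\M{\mathcal{M}}
\def\Sb{\mathcal{S}_1}
\def\emu{\widehat{\mu}}
\def\ek{\widehat{k}}
\def\epsi{\widehat{\psi}}
\def\eI{\widehat{I}}
\def\ef{\widehat{f}}
\def\ov{\overline{v}}
\def\dK{d_{\rm K}}
\def\RAS{R_{\rm AS}}
\def\Ropt{R_{\rm opt}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Adaptive scaling with unknown noise variance:\\
how many coefficients must vanish?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adaptive scaling of soft-thresholding comes with a model selection
criterion that requires the noise variance. In orthogonal regression
with $n$ samples and $n$ components, no residuals are left from which to
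estimate it. For Gaussian noise, we determine how much sparsity makes up
for this. Suppose that at least $m$ coefficients are zero and the others
are arbitrary. The risk of the best model size can be matched uniformly,
up to a vanishing fraction of the noise variance, if and only if
$m\sqrt{\log n}/n\to\infty$. Thus almost all coefficients may be
non-zero. Above this boundary, one criterion works without knowledge of
$m$; otherwise every estimator fails. We also obtain exact asymptotic
constants when $m$ and $n-m$ are both $n^{1-o(1)}$. They depend on a
single number $Q=1+T(m/n)/\log n$, where $T$ is the value of an extremal
problem for characteristic functions. The minimax error in probability
for the logarithm of the variance is $\frac12\log Q$. Under a mild bound
on the signal-to-noise ratio, the minimax excess risk over the optimal
component-wise scaling is $(1-Q^{-1/2})^2$ times the noise variance. We
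show that $T(\rho)=-2\log(2\rho-1)$ for $\rho\ge(1+e^{-2})/2$ and that
$T(\rho)\sim2\pi/\rho^2$ as $\rho\to0$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Denoising by an orthogonal transform keeps the large empirical
coefficients of a signal and discards the rest. Soft-thresholding
\cite{DJ1994,DJ1995} also shrinks the coefficients that it keeps.
Hagiwara \cite{KH2016} proposed to compensate for this by adaptive
scaling, which multiplies each of the $k$ retained coefficients by its
own data-dependent factor. The result is the non-negative garrote
\cite{LB1995,HG1998} with an order statistic as its threshold. An
unbiased risk estimate was derived in \cite{KH2016} from Stein's lemma
\cite{CS1981} and used to choose $k$.

These estimators do not involve the noise variance $\sigma^2$. It enters
only through the criterion, and it is hard to obtain because there are
as many components as samples. The experiments in \cite{KH2016} use
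either a known set of components that contains the true ones, or the
median absolute deviation (MAD) of the finest wavelet coefficients. That
paper leaves open both a generally applicable variance estimate and the
estimation of optimal scaling values. Later criteria for scaled
estimators \cite{KH2018,KH2021} also take a variance estimate as an
input. Some assumption is unavoidable, since independent Gaussian
coefficients look exactly like additional noise. The natural assumption
is that some of the coefficients are zero. We ask how many zeros are
needed, and how much risk is then lost by not knowing $\sigma^2$.

There are several approaches to model selection with unknown variance,
among them generalized cross validation \cite{JMB1997}, minimal
penalties \cite{BM2007,SA2019} and the penalized criteria of
\cite{BGH2009}; see the survey \cite{GHV2012}. The work closest to ours
concerns the variance itself. Jin and Cai \cite{JC2007,CJ2010} estimated
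it from the empirical characteristic function at a high frequency.
Comminges, Collier, Ndaoud and Tsybakov \cite{CCNT2021} showed that,
with at most $s$ non-zero coefficients and $s$ below a small fraction of
$n$, the minimax relative error has order
$\max\{n^{-1/2},s/(n(1+\log_+(s^2/n)))\}$. Kotekal and Gao \cite{KG2024}
obtained the minimax rate for all $s<n/2$, even with an unknown null
location. Logarithmic rates also occur when sparsity is replaced by
conditions on the distribution of the coefficients \cite{CM2002,BM2005}
or by boundedness \cite{SK2024}. When $\sigma^2$ is known, empirical
Bayes methods nearly attain the risk of the best component-wise rule
\cite{BG2009,JZ2009}. To our knowledge, the least sparsity that permits
consistent variance estimation, the exact minimax constant, and the
exact cost in denoising risk have not been determined.

In this paper, we show that the boundary lies at $n/\sqrt{\log n}$ zero
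coefficients, far beyond the point $s=n/2$ at which the median breaks
down. If the number of zeros has larger order, the criterion of
\cite{KH2016} with a suitable variance estimate matches the best $k$ up
to $o(\sigma^2)$. If not, no estimator of any form does so. When the
guaranteed number of zeros and the permitted number of non-zeros are
both $n^{1-o(1)}$, we find the exact asymptotic minimax error for the
variance. Under a mild bound on the signal-to-noise ratio, we also find
the exact asymptotic minimax excess risk over the optimal scaling. Both
are governed by one extremal problem, which we solve in closed form when
at most $43\%$ of the coefficients are non-zero, and asymptotically when
almost all are.

Section 2 gives the setting and recalls adaptive scaling. Section 3
defines the extremal problem and our estimators, and states three
theorems. Section 4 evaluates the constants in two cases, and Section 5
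concludes. The lemmas and all proofs are in the Appendix.

\section{Non-parametric orthogonal regression}

\subsection{Setting and assumption}

We observe $y=G\beta+e$, where $G$ is an $n\times n$ matrix with
$G'G=nI_n$ and $e\sim N(0,\sigma^2I_n)$. Put $z=G'y/\sqrt n$ and
$\mu=\sqrt n\beta$. Then
\begin{equation}
z=\mu+\sigma\xi,\qquad \xi\sim N(0,I_n).
\end{equation}
We write $\langle a,b\rangle_n=a'b/n$ and $\|a\|_n^2=\|a\|^2/n$. The risk
of an estimator $\emu=\emu(z)$ is $\E\|\emu-\mu\|_n^2$, which is the mean
squared error of the fitted outputs. Least squares, $\emu=z$, has risk
$\sigma^2$.

Let $\M(s)$ be the set of pairs $(\mu,\sigma)$ such that $\sigma>0$ and
$\mu$ has at most $s$ non-zero entries. Let $\M(s,B)$ be the subset on
which the signal-to-noise ratio $\|\mu\|_n^2/\sigma^2$ is at most $B$. We
put
\begin{equation}
\eps=s/n,\qquad \rho=1-s/n,
\end{equation}
so that $\rho$ is the guaranteed fraction of zeros. The quantities $s$,
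$\eps$, $\rho$ and $B$ may depend on $n$, and limits are taken as
$n\to\infty$.

\subsection{Adaptive scaling and optimal scaling}

For $0\le k<n$, let $\lambda_k$ be the $(k+1)$th largest of the $|z_j|$,
and let $\lambda_n=0$. Adaptive scaling \cite{KH2016} multiplies the
soft-thresholded value of $z_j$ by $1+\lambda_k/|z_j|$. This gives
\begin{equation}
\emu_{k,j}=(1-\lambda_k^2/z_j^2)_+z_j.
\end{equation}
We write $L(k)=\|\emu_k-\mu\|_n^2$ and $\RAS(n,k)=\E L(k)$. If $v$ is
substituted for $\sigma^2$, the criterion of \cite{KH2016} is equivalent
to
\begin{equation}
\label{eq:criterion}
C_v(k)=\|\emu_k-z\|^2+2v\sum_{j:|z_j|>\lambda_k}(1+\lambda_k^2/z_j^2).
\end{equation}

We also consider the optimal component-wise scaling, whose risk is
\begin{equation}
\Ropt=\inf_{\alpha}\frac1n\sum_{j=1}^n\E(\alpha(z_j)z_j-\mu_j)^2.
\end{equation}
The infimum is over all measurable $\alpha:\R\to\R$, chosen with
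knowledge of $(\mu,\sigma)$. This is the benchmark of
\cite{BG2009,JZ2009}. It is at most the risk of soft, hard or garrote
thresholding at any fixed level. Let $P_\mu$ be the empirical
distribution of $\mu_1,\ldots,\mu_n$, and let $f$ be the density of
$P_\mu*N(0,\sigma^2)$. The optimal rule is the posterior mean under the
prior $P_\mu$, which by Tweedie's formula \cite{HR1956} is
\begin{equation}
\label{eq:tweedie}
x\mapsto x+\sigma^2\psi(x),\qquad\psi=f'/f.
\end{equation}

\section{Scaling with unknown noise variance}

\subsection{An extremal problem}

Let $\chi_H$ denote the characteristic function of a measure $H$. For
$0<\rho<1$, we call $t\ge0$ \emph{attainable at $\rho$} if there are
probability measures $H_0,H_1$ on $\R$ with $H_0(\{0\})\ge\rho$,
$H_1(\{0\})\ge\rho$ and
\begin{equation}
\label{eq:attainable}
\chi_{H_0}(\omega)=e^{-t\omega^2/2}\chi_{H_1}(\omega),\qquad|\omega|\le1.
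\end{equation}
Let $T(\rho)$ be the supremum of the attainable values. It measures how
much Gaussian noise a sparse distribution can imitate on a band of
frequencies. Define also
\begin{equation}
U(\rho)=\min\{2\pi/\rho^2,\,-2\log(2\rho-1)\},
\end{equation}
where the second entry is $\infty$ for $\rho\le1/2$. Lemmas
\ref{lemma:values} and \ref{lemma:continuity} show that $T$ is positive,
continuous and non-increasing, that $T\le U$, and that
\begin{align}
\label{eq:T-exact}
T(\rho)&=-2\log(2\rho-1)\quad\mbox{for }\rho\ge(1+e^{-2})/2=0.567\ldots,\\
\label{eq:T-small}
T(\rho)&\sim2\pi/\rho^2\quad\mbox{as }\rho\to0.
\end{align}
In particular, $U/T$ is bounded. We put
\begin{equation}
Q_n=1+\frac{T(\rho)}{\log n},
\end{equation}
with $Q_n=\infty$ if $\rho=0$.

\subsection{Definitions for theorems and lemmas}

We denote the $N(0,v)$ density by $\phi_v$, and write $F_t=F*\phi_t$ for
a test function $F$, with $F_0=F$. The spectrum of a bounded function is
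the support of its distributional Fourier transform. Let $\Sb$ be the
space of real Schwartz functions with spectrum in $[-1,1]$. The Fej\'er
function $J(x)=(2\sin(x/2)/x)^2$ has spectrum $[-1,1]$ and integral
$2\pi$, and satisfies $0\le J\le J(0)=1$. We write $\dK$ for the supremum
distance between distribution functions, and $P_z$ for the empirical
distribution of $z_1,\ldots,z_n$. Positive constants $c,C$ do not depend
on $n$, $\mu$ or $\sigma$, and may change from line to line.

\subsection{Definition of the estimators}

Put $d_n=(\log n)/\sqrt n$. For $0\le r<1$, let $V(r)$ be the set of
$v>0$ such that
\begin{equation}
\dK(P_z,P*N(0,v))<d_n
\end{equation}
for some probability measure $P$ with $P(\{0\})\ge r$. Our first variance
estimate and the resulting model size are
\begin{equation}
\ov=\sup V(0),\qquad \ek\in\arg\min_{0\le k\le n}C_{\ov}(k).
\end{equation}
Neither uses $s$. The estimate $\ov$ is the largest noise variance
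compatible with the data. It is an instance of the neighborhood
procedure of Donoho \cite{DD1988}; a minimum distance approach to an
unknown Gaussian variance also appears in \cite{SV2010}.

To attain the exact constants we use $s$, and define
\begin{equation}
v_-=\inf V(\rho),\qquad v_+=\sup V(\rho),\qquad
\widehat\sigma^2=\sqrt{v_-v_+},
\end{equation}
with $v_-=v_+=\ov$ if $V(\rho)$ is empty. These quantities are
measurable, because the defining inequality is an open condition on $z$
for each $(v,P)$.

As in \cite{BG2009}, we estimate $\psi$ by a kernel method. Let
$\ef=P_z*\phi_h$ with $h=\ov n^{-1/4}$, and let $\epsi$ be $\ef'/\ef$
truncated at $\pm(\log n)/\sqrt{\ov}$. Applying functions to vectors
component-wise, we put $\eI=\|\epsi(z)\|_n^2$ and
\begin{equation}
\label{eq:mu-star}
\emu^*=z+v^*\epsi(z),\qquad v^*=\sqrt{v_-\min\{v_+,1/\eI\}}.
\end{equation}
The reciprocal of the Fisher information, estimated here by $1/\eI$, is
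used as a substitute for an unknown noise variance in \cite{TDJ2025}.

\subsection{Main results}

The first theorem determines when the model size can be selected without
knowing $\sigma^2$.

\begin{theorem}
\label{theorem:selection}
{\rm(a)} Suppose that $n^{1/2+\gamma}\le s<n$ for a fixed $\gamma>0$, and
that $\delta_n=2U(\rho)/\log(s^2/n)$ is at most one. For all sufficiently
large $n$ and all $(\mu,\sigma)\in\M(s)$,
\begin{equation}
\E L(\ek)\le\E\min_{0\le k\le n}
\left\{L(k)+\frac{4\sigma^2\delta_nk}{n}\right\}
+C\sigma^2\sqrt{\frac{\log n}{n}}.
\end{equation}

{\rm(b)} For any sequence $0\le s\le n$, the following are equivalent.
\begin{itemize}
\item[\rm(i)] $(n-s)\sqrt{\log n}/n\to\infty$.
\item[\rm(ii)] The estimator $\emu=\emu_{\ek}$ satisfies
\begin{equation}
\label{eq:match}
\limsup_{n\to\infty}\sup_{\M(s)}
\frac{\E\|\emu-\mu\|_n^2-\min_k\RAS(n,k)}{\sigma^2}\le0.
\end{equation}
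\item[\rm(iii)] Some sequence of estimators $\emu$ satisfies
(\ref{eq:match}).
\item[\rm(iv)] Some sequence of estimators $\widetilde\sigma^2$ satisfies
$\widetilde\sigma^2/\sigma^2\to1$ in probability, uniformly on $\M(s)$.
\end{itemize}
\end{theorem}

The second gives the exact accuracy with which $\sigma^2$ can be
estimated.

\begin{theorem}
\label{theorem:variance}
Suppose that $\min\{s,n-s\}=n^{1-o(1)}$. For every $\eta\in(0,1)$,
\begin{align}
\label{eq:var-upper}
&\lim_{n\to\infty}\sup_{\M(s)}
\P\left[\left|\log\frac{\widehat\sigma^2}{\sigma^2}\right|
>\frac{1+\eta}{2}\log Q_n\right]=0,\\
\label{eq:var-lower}
&\liminf_{n\to\infty}\inf_{\widetilde\sigma^2}\sup_{\M(s)}
\P\left[\left|\log\frac{\widetilde\sigma^2}{\sigma^2}\right|
\ge\frac{1-\eta}{2}\log Q_n\right]\ge\frac12,
\end{align}
where the infimum is over all positive estimators.
\end{theorem}

The third gives the exact cost in risk.

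\begin{theorem}
\label{theorem:regret}
Suppose that $s=n^{1-o(1)}$, $B\to\infty$ and $B\le n^{1/4}$. Then
\begin{equation}
\label{eq:regret}
\inf_{\emu}\sup_{\M(s,B)}\frac{\E\|\emu-\mu\|_n^2-\Ropt}{\sigma^2}
=(1+o(1))\left(1-Q_n^{-1/2}\right)^2,
\end{equation}
where the infimum is over all estimators. This value is attained by
$\emu^*$ if $Q_n$ is bounded, and by least squares if $Q_n\to\infty$. If
$Q_n\to1$, then for $\emu=z+\ov\epsi(z)$, which uses neither $s$ nor $B$,
the supremum is at most $(4+o(1))(U(\rho)/T(\rho))^2$ times this value.
\end{theorem}

Some remarks follow.

\begin{itemize}
\item The boundary has a simple interpretation. The data resolve
$P_\mu$ only to a precision of order $\sigma/\sqrt{\log n}$. A Gaussian
distribution of width $\sigma$ puts mass of order $1/\sqrt{\log n}$ in one
cell of that size. An atom of this mass can therefore be hidden in a
signal that looks like noise.

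\item The estimate $\ov$ errs upward, except on an event of very small
probability. This is why the penalty in Theorem
\ref{theorem:selection}(a) involves the size $k$ of the comparison model
and not the selected size.

\item If $\sigma^2$ is known, the proof of Theorem \ref{theorem:regret}
gives an excess risk of $O(\sigma^2n^{-c})$ when $Q_n$ is bounded. The
right side of (\ref{eq:regret}) is $n^{-o(1)}$. So, to first order, all
of it is due to the unknown variance.

\item The last factor in Theorem \ref{theorem:regret} is always bounded.
It is $4+o(1)$ if $s\le0.43n$ or $s/n\to1$. We do not claim that four is
the least possible price for not knowing $s$.
\end{itemize}

\section{Evaluation of the constants}

The numbers in this section are values of asymptotic formulas, not
simulation results.

\subsection{Case of a fixed fraction of non-zero components}

Let $\eps$ be fixed, with $0<\eps\le0.43$. By (\ref{eq:T-exact}), the
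minimax error for $\log\sigma^2$ is asymptotic to
\begin{equation}
\frac{1}{\log n}\log\frac1{1-2\eps},
\end{equation}
and the minimax excess risk in (\ref{eq:regret}) is asymptotic to its
square. For comparison, apply MAD to coefficients of which a fraction
$\eps$ are very large. Its ratio to $\sigma$ tends to
$\Phi^{-1}(\frac12+\frac1{4\rho})/\Phi^{-1}(\frac34)$, where $\Phi$ is the
standard normal distribution function. Table \ref{tbl:constants} shows
the resulting errors.

\begin{table}[h]
\begin{center}
\caption{Asymptotic error in estimating $\log\sigma^2$.}
\label{tbl:constants}
\vspace{2mm}
\begin{tabular}{|c|c|c|}\hline
$\eps$ & minimax error & error of MAD\\\hline
0.10 & $0.223/\log n$ & 0.25\\\hline
0.25 & $0.693/\log n$ & 0.72\\\hline
0.40 & $1.609/\log n$ & 1.44\\\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Case of the critical number of zeros}

Let $n-s\sim An/\sqrt{\log n}$ with $A>0$. By (\ref{eq:T-small}),
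$Q_n\to1+2\pi/A^2$, and (\ref{eq:regret}) tends to
\begin{equation}
\left(1-\frac{A}{\sqrt{A^2+2\pi}}\right)^2.
\end{equation}
This is $0.396$, $0.142$ and $0.011$ for $A=1$, $2$ and $5$. As $A$
increases, it falls continuously from one, the worst-case excess risk of
least squares, to zero.

\section{Conclusions and future works}

In Gaussian orthogonal regression, sparsity can replace knowledge of the
noise variance, in the sense of Theorem \ref{theorem:selection}(b),
exactly when the number of zeros has larger order than
$n/\sqrt{\log n}$. In that case it suffices to insert the largest
compatible variance into the criterion for adaptive scaling. In the
ranges of Theorems \ref{theorem:variance} and \ref{theorem:regret}, the
data determine the variance only up to the factor $Q_n$ in the worst
case, and this factor fixes the minimax excess risk.

Several questions remain. We have no closed form for $T(\rho)$ when
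$\rho<(1+e^{-2})/2$. Formula (\ref{eq:T-exact}) must fail before
$\rho=1/2$, since $T(1/2)\le8\pi$. We have not determined the exact
constants for $s=n^a$ with $a<1$, nor the exact rate of the excess risk
over the best $k$. Finally, our tolerance and bandwidth were chosen for
the proofs, and the rates are logarithmic. Practical use will need an
efficient implementation and a numerical study.

\appendix

\section{Lemmas}

The first two lemmas concern $T$. Their constructions use two classical
sources of characteristic functions, P\'olya's convexity argument and
periodization; see \cite{WF1971}. Recall that a continuous periodic
function with non-negative Fourier coefficients and value one at the
origin is a characteristic function. The mass of its distribution at
zero is its mean over a period.

\begin{lemma}
\label{lemma:values}
$T$ is non-increasing, $0<T\le U$, and (\ref{eq:T-exact}) and
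(\ref{eq:T-small}) hold. The value in (\ref{eq:T-exact}) is attainable.
\end{lemma}

\begin{proof}
Monotonicity is clear. If $t>0$ is attainable, then
\begin{equation}
\rho\le\int J\,dH_0=\int J_t\,dH_1\le\sqrt{2\pi/t}.
\end{equation}
Also $2\rho-1\le{\rm Re}\,\chi_{H_0}(1)\le e^{-t/2}$. Hence $T\le U$.

For (\ref{eq:T-exact}), let $0<t\le4$, $\rho=(1+e^{-t/2})/2$ and
$g(\omega)=e^{-t\omega^2/2}$. On $[0,1]$, define
\begin{equation}
A_1(\omega)=\frac{2\rho}{g(\omega)+g(1-\omega)},\qquad
A_0(\omega)=g(\omega)A_1(\omega).
\end{equation}
Extend both to even functions of period two. They equal one at the
origin, and $A_0=gA_1$ on $[-1,1]$. It remains to check their Fourier
coefficients. Put $x=\omega-1/2$.

The function $A_1$ has period one, and $A_1\ge\rho$. On $[0,1]$,
$\log A_1$ is a constant plus $tx^2/2-\log\cosh(tx/2)$. Its second
derivative is at least $t-t^2/4\ge0$. So $A_1$ is convex there, and for
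$k\ge1$,
\begin{equation}
\int_0^1A_1\cos(2\pi k\omega)\,d\omega
=\frac1{(2\pi k)^2}\int_0^1A_1''\,(1-\cos(2\pi k\omega))\,d\omega\ge0.
\end{equation}

On $[0,1]$ we have $A_0=\rho-\rho\tanh(tx/2)$. Its mean is $\rho$, and
$b_k=\int_0^1A_0\cos(\pi k\omega)\,d\omega$ vanishes for even $k\ge2$.
Put $p(\omega)=\cosh^{-2}(tx/2)$. For odd $k$, integration by parts gives
\begin{align}
b_k&=\frac{\rho t}{2\pi k}\int_0^1p\sin(\pi k\omega)\,d\omega\notag\\
&=\frac{\rho t}{2(\pi k)^2}
\left(2p(0)-\frac1{\pi k}\int_0^1p''\sin(\pi k\omega)\,d\omega\right).
\end{align}
The first line shows that $b_1>0$. The total variation of $p'$ on $\R$ is
$4\max|p'|=8t/(3\sqrt3)<6.2$, and $2p(0)\ge2\cosh^{-2}(1)>0.83$. Since
$6.2/(3\pi)<0.66$, the second line shows that $b_k>0$ for odd $k\ge3$.
Thus $t$ is attainable, which proves (\ref{eq:T-exact}). Monotonicity now
gives $T>0$.

For (\ref{eq:T-small}), fix $b\in(0,1)$ and let
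$\Lambda(\omega)=(1-|\omega|/b)_+$. For any $t>0$, both $g\Lambda$ and
$\Lambda$ are characteristic functions of continuous densities. Sum the
translates of each by the multiples of $1+b$. This does not change them
on $[-1,1]$, and the Fourier coefficients of the sums are positive
multiples of values of those densities. We obtain $H_0,H_1$ satisfying
(\ref{eq:attainable}), with
\begin{equation}
\label{eq:lattice}
H_0(\{0\})=\frac1{1+b}\int g\Lambda\,d\omega,\qquad
H_1(\{0\})=\frac b{1+b}.
\end{equation}
As $t\to\infty$, $\int g\Lambda\,d\omega\sim\sqrt{2\pi/t}$. Hence
$\liminf_{\rho\to0}\rho^2T(\rho)\ge2\pi/(1+b)^2$, and we let $b\to0$.
For later use, note that this $H_1$ does not depend on $t$.
\end{proof}

\begin{lemma}
\label{lemma:continuity}
Fix $r\in(0,1)$.

{\rm(a)} Let $r_n\to r$ and $t_n\to t<\infty$. Let $H_{0,n},H_{1,n}$ be
measures of total mass at most one, each with mass at least $r_n$ at
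zero. If $\int F\,dH_{0,n}-\int F_{t_n}\,dH_{1,n}\to0$ for all $F\in\Sb$,
then $t$ is attainable at $r$.

{\rm(b)} Every $t\in(0,T(r))$ is attainable at some $r'>r$.

Consequently, $T$ is continuous.
\end{lemma}

\begin{proof}
(a) Take vague subsequential limits $M_0,M_1$. They have total mass at
most one and mass at least $r$ at zero. For $F\in\Sb$, we have
$F_{t_n}\to F_t$ uniformly, so $\int F\,dM_0=\int F_t\,dM_1$. This gives
(\ref{eq:attainable}) for $M_0,M_1$. Taking $\omega=0$ shows that their
total masses agree. Divide both by this mass.

(b) Rescale a pair that attains a value larger than $t$. This gives
probability measures $H_0,H_1$, with mass at least $r$ at zero, for which
(\ref{eq:attainable}) holds with this $t$ on $|\omega|\le1+2b$ for some
$b>0$. Put $\nu=H_1*N(0,t)$. Then
\begin{equation}
\label{eq:band}
\int E\,dH_0=\int E\,d\nu
\end{equation}
for every bounded continuous $E$ with spectrum in $[-1-b,1+b]$. Indeed,
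$E=E*K$ for an even Schwartz function $K$ with $K*(H_0-\nu)=0$.

Suppose that $t$ is attainable at no $r'\in(r,1)$. For each such $r'$,
the pairs $(M_0,M_1)$ of measures with total mass at most one and mass at
least $r'$ at zero form a convex, vaguely compact set. By (a), none of
the functionals $E\mapsto\int E\,dM_0-\int E_t\,dM_1$ vanishes on all of
$\Sb$. Separate this compact convex set of functionals from zero in the
topology of pointwise convergence. We obtain $E\in\Sb$ with
\begin{equation}
r'E(0)+(1-r')\inf E>r'E_t(0)+(1-r')\sup E_t.
\end{equation}
In particular $E(0)>\inf E$. The function $F=(E-\inf E)/(E(0)-\inf E)$
has spectrum in $[-1,1]$ and satisfies
\begin{equation}
\label{eq:dual}
F\ge0,\qquad F(0)=1,\qquad r'F_t(0)+(1-r')\sup F_t\le r'.
\end{equation}
Moreover, $F$ is the convolution of $F_t$ with a fixed Schwartz function
whose transform is $e^{t\omega^2/2}$ near $[-1,1]$. So $F$ and $F'$ stay
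uniformly bounded as $r'\downarrow r$. A subsequence converges boundedly
and locally uniformly. Its limit, again called $F$, has spectrum in
$[-1,1]$ and satisfies (\ref{eq:dual}) with $r'=r$.

By (\ref{eq:band}), $\int F\,dH_0=\int F_t\,dH_1\le r$. Hence $F=0$
$H_0$-almost everywhere outside the origin. Now apply (\ref{eq:band}) to
$F(x)(1-\cos bx)$. The left side is zero. The right side is positive,
because $\nu$ has a positive density. This contradiction proves (b).

Part (a) gives upper semicontinuity of $T$. Part (b) and monotonicity
give lower semicontinuity.
\end{proof}

\begin{lemma}
\label{lemma:modulus}
Suppose that $s\ge n^{1/2+\gamma}$ for a fixed $\gamma>0$ and that
$\rho=n^{-o(1)}$. Put $\ell=\log(s^2/n)$. Uniformly over $0<v_0<v_1$ and
probability measures $P_0,P_1$ such that $P_0(\{0\})\ge\rho$ and
\begin{equation}
\dK(P_0*N(0,v_0),P_1*N(0,v_1))\le2d_n,
\end{equation}
we have $v_1/v_0-1\le(1+o(1))U(\rho)/\ell$. If also $P_1(\{0\})\ge\rho$,
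then $U$ can be replaced by $T$.
\end{lemma}

\begin{proof}
Take any sequence of such pairs. By passing to subsequences, we may
assume that $\rho\to r\in[0,1]$. Fix $a\in(0,1)$ and put $u=(1-a)\ell$.
Since $\dK$ is scale invariant, we may take $v_0=u$ and $v_1=u+t$.

Let $F$ be real and integrable with spectrum in $[-1,1]$. Define
$F^\sharp$ by multiplying its Fourier transform by $e^{u\omega^2/2}$.
Then $F^\sharp*\phi_u=F$ and $F^\sharp*\phi_{u+t}=F_t$. Extend
$m(\omega)=i\omega e^{u\omega^2/2}$ from $[-1,1]$ linearly to zero at
$\pm2$, and by zero beyond. Its inverse transform $K$ satisfies
$(F^\sharp)'=F*K$. By the Cauchy--Schwarz inequality and Plancherel's
theorem,
\begin{equation}
\|K\|_{L^1}\le C(\|m\|_{L^2}+\|m'\|_{L^2})\le C(1+u)e^{u/2}.
\end{equation}
Integrate $F^\sharp$ by parts against the difference of the two mixtures.
Since $e^{u/2}/\sqrt n\le\eps n^{-a\gamma}$, we get
\begin{equation}
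\label{eq:transfer}
\left|\int F\,dP_0-\int F_t\,dP_1\right|
\le2d_n\|K\|_{L^1}\|F\|_{L^1}=o(\eps\rho)\|F\|_{L^1}.
\end{equation}

With $F=J$, this gives $(1-o(1))\rho\le\sqrt{2\pi/t}$. If $r>1/2$, take
also $F(x)=\cos^2((1-a)x/2)J(ax)$. As $F(x)\le\cos^2((1-a)x/2)$, we get
\begin{equation}
\rho-o(\eps)\le\tfrac12\left(1+e^{-(1-a)^2t/2}\right).
\end{equation}
Together these bounds give $\limsup t/U(\rho)\le(1-a)^{-2}$.

Suppose that $P_1(\{0\})\ge\rho$ as well. If $r\in\{0,1\}$, then
$T(\rho)/U(\rho)\to1$. Otherwise $t$ is bounded, and (\ref{eq:transfer})
and Lemma \ref{lemma:continuity} give $\limsup t\le T(r)=\lim T(\rho)$.
Both claims follow from $v_1/v_0-1=t/u$ on letting $a\to0$.
\end{proof}

\begin{lemma}
\label{lemma:event}
Let $D_n=\dK(P_z,P_\mu*N(0,\sigma^2))$ and $\Omega_n=\{D_n<d_n\}$. Then
$\E D_n\le4/\sqrt n$, and $\P[\Omega_n^c]\le e^{-(\log n)^2}$ for large $n$.
Under the assumptions of Lemma \ref{lemma:modulus}, uniformly on $\M(s)$,
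the event $\Omega_n$ implies $v_-\le\sigma^2\le v_+\le\ov$ and
\begin{equation}
\label{eq:ratios}
\frac{v_+}{v_-}\le1+(1+o(1))\frac{T(\rho)}{\ell},\qquad
\frac{\ov}{\sigma^2}\le1+(1+o(1))\frac{U(\rho)}{\ell}.
\end{equation}
Moreover, for large $n$, whether or not $\Omega_n$ occurs,
\begin{equation}
\label{eq:crude}
\ov\le3\sigma^2\rho^{-2}\max_j\xi_j^2.
\end{equation}
\end{lemma}

\begin{proof}
The $z_j$ are independent, and their average distribution is
$P_\mu*N(0,\sigma^2)$. After symmetrization and ordering of the $z_j$,
$n\E D_n$ is at most twice the expected maximum absolute value of a simple
random walk of length $n$. This is at most $4\sqrt n$ by Doob's
inequality. The bounded differences inequality then gives
$\P[\Omega_n^c]\le\exp(-2(\log n-4)^2)$ for large $n$.

On $\Omega_n$, the choice $P=P_\mu$ shows that $\sigma^2\in V(\rho)$. The
triangle inequality and Lemma \ref{lemma:modulus} give (\ref{eq:ratios}).
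Finally, put $x=\sigma\max_j|\xi_j|$. Then $P_z([-x,x])\ge\rho$, so every
$v\in V(0)$ satisfies $\rho/2\le\rho-2d_n\le2x/\sqrt{2\pi v}$. This gives
(\ref{eq:crude}).
\end{proof}

The last lemma supplies all of the lower bounds. Matching Fourier
transforms on an interval is the device used in \cite{CJ2010,KG2024}. We
apply it to nearly extremal pairs, and use a Gaussian window to control
their tails without losing the constant.

\begin{lemma}
\label{lemma:priors}
Suppose that $\min\{s,n-s\}=n^{1-o(1)}$ and that $\rho$ converges. Fix
$\eta\in(0,1)$. For large $n$, there are probability measures
$\Pi_0,\Pi_1$ and variances $v_0=1$ and $v_1$, with
\begin{equation}
\label{eq:v1}
(1-\eta)(Q_n-1)\le v_1-1\le Q_n-1,
\end{equation}
for which the following hold. In model $i$, let the $\mu_j$ be i.i.d.\
from $\Pi_i$ and let $\sigma^2=v_i$.
\begin{itemize}
\item[\rm(a)] In each model, $(\mu,\sigma)\notin\M(s)$ has probability at
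most $\exp(-n^{1-o(1)})$.
\item[\rm(b)] The total variation distance between the two laws of $z$
tends to zero.
\item[\rm(c)] If $Q_n$ is bounded, then $\Pi_i(\{|x|>R\})\le Ce^{-cR^2}$
for all $R>0$, and $\Pi_1$ converges weakly to the point mass at zero.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $a\in(0,1)$ with $(1-a)/(1+a)^3\ge1-\eta$. We first choose a pair
$H_0,H_1$ attaining some $t\ge(1-a)T(\rho)$ at $\rho(1+c\eps)$, such that
the sequence of measures $H_1$ is tight. There are three cases.
\begin{itemize}
\item If $\rho\to1$, use (\ref{eq:T-exact}) at $1-(1-a/2)\eps$. Here
$H_1(\{0\})\to1$.
\item If $\rho\to0$, use (\ref{eq:lattice}) with $t=2\pi(1-a)/\rho^2$ and
a fixed $b$ such that $(1+b)\sqrt{1-a}<1$.
\item If $\rho\to r\in(0,1)$, use a fixed pair from Lemma
\ref{lemma:continuity}(b) with $t=(1-a/2)T(r)$.
\end{itemize}
In every case $t\le T(\rho)$. Put
\begin{equation}
u=(1+a)^2\log n,\quad\tau=\frac tu,\quad W=\frac{1+\tau}a,\quad
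\kappa_v=\frac W{W+v}.
\end{equation}
Then $W=n^{o(1)}$ and $\kappa_\tau,\kappa_1\ge1/(1+a)$. Hence
$v_1=1+\kappa_\tau\tau$ satisfies (\ref{eq:v1}).

Let $P_i$ be the image of $H_i$ under $x\mapsto x/\sqrt u$, and put
$D=P_0-P_1*N(0,\tau)$. The transform of $D$ is bounded by two and vanishes
on $|\omega|\le\sqrt u$. Fourier inversion gives
\begin{equation}
\label{eq:small}
\sup|\phi_{\kappa_1}*D|\le Ce^{-\kappa_1u/2}\le Cn^{-(1+a)/2}.
\end{equation}
For the window $w(x)=e^{-x^2/(2W)}$, completing the square gives
\begin{equation}
\label{eq:square}
w(x)\phi_v(x-y)=\sqrt{\kappa_v}\,e^{-y^2/(2(W+v))}
\phi_{\kappa_vv}(x-\kappa_vy).
\end{equation}
Let $M_0=wP_0$. Let $M_1$ be the image of
$\sqrt{\kappa_\tau}\,e^{-y^2/(2(W+\tau))}P_1(dy)$ under
$y\mapsto\kappa_\tau y$. By (\ref{eq:square}) with $v=\tau$, we have
$M_0-M_1*N(0,\kappa_\tau\tau)=wD$. Put $p_i=M_i*\phi_{v_i}$. Then
$p_0-p_1=(wD)*\phi_1$, so (\ref{eq:square}) with $v=1$ and
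(\ref{eq:small}) give
\begin{equation}
|p_0-p_1|\le b_n\phi_{W+1},\qquad b_n=C\sqrt{W+1}\,n^{-(1+a)/2}.
\end{equation}
In particular, the total masses $m_i$ of $M_i$ differ by at most $b_n$. By
tightness, $P_1$ converges weakly to the point mass at zero. Thus
$m_1\ge(1-o(1))/\sqrt2$, and $m_0,m_1\ge1/2$ for large $n$.

With $\zeta=\eps/\log n$, define
\begin{equation}
\Pi_i=(1-\zeta)M_i/m_i+\zeta N(0,W+1-v_i).
\end{equation}
The weights defining $M_i$ are largest at zero. Therefore
\begin{equation}
\Pi_i(\{0\})\ge(1-\zeta)\rho(1+c\eps)\ge\rho+c\eps\rho/2,
\end{equation}
and Hoeffding's inequality gives (a). The density of $z_j$ in model $i$ is
$f_i=(1-\zeta)p_i/m_i+\zeta\phi_{W+1}$, and
\begin{equation}
|f_0-f_1|\le2b_n\phi_{W+1}+2b_nf_1\le(4b_n/\zeta)f_1.
\end{equation}
Hence $\int(f_0-f_1)^2/f_1\le n^{-1-a+o(1)}$. The chi-square divergence of
the $n$-fold products tends to zero, which gives (b). If $Q_n$ is bounded,
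so is $W$. Then (c) follows from $M_i(\{|x|>R\})\le e^{-R^2/(2W)}$, the
convergence of $P_1$, and $\zeta\to0$.
\end{proof}

We use the following consequence when $Q_n$ is bounded. By (a) and (c),
there is a constant $B_0$ such that, in both models, the conditions
$(\mu,\sigma)\in\M(s)$ and $\|\mu\|_n^2\le B_0$ hold outside an event of
probability $\exp(-n^{1-o(1)})$. Projecting an estimator onto the ball
$\|\cdot\|_n^2\le B_0$ does not increase its loss at such parameters. After
this projection, the exceptional event contributes $o(1/n)$ to the
integrated risk, by the Cauchy--Schwarz inequality. So, to bound a
worst-case excess risk from below, we may assume $\|\emu\|_n^2\le B_0$ and
integrate over either model, with an error of $o(1/n)$. We call this the
\emph{reduction to the two models}, and write $\E_i$ for expectation in
model $i$.

\section{Proof of Theorems}

Our estimators are scale equivariant, so we set $\sigma=1$ in all upper
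bounds. In lower bounds we pass to subsequences on which $\rho$ converges.
We begin with Theorem \ref{theorem:variance}, which is used for Theorem
\ref{theorem:selection}.

\begin{proof}[Proof of Theorem \ref{theorem:variance}]
Here $\ell\sim\log n$. On $\Omega_n$, Lemma \ref{lemma:event} and concavity
of the logarithm give
\begin{equation}
|\log\widehat\sigma^2|\le\tfrac12\log(v_+/v_-)\le\tfrac12(1+o(1))\log Q_n.
\end{equation}
This proves (\ref{eq:var-upper}).

In the models of Lemma \ref{lemma:priors}, concavity gives
$\log v_1\ge(1-\eta)\log Q_n$. The two events
$\{|\log(\widetilde\sigma^2/v_i)|<\frac12\log v_1\}$, $i=0,1$, are
disjoint. By (b) of that lemma, one of them has probability at most
$1/2+o(1)$ in its own model. By (a), this proves (\ref{eq:var-lower}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:selection}]
(a) Since $\delta_n\le1$, we have $\rho\ge c/\sqrt{\log n}$, so Lemma
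\ref{lemma:event} applies. Let $g_\lambda(x)=x$ for $|x|\le\lambda$ and
$g_\lambda(x)=\lambda^2/x$ otherwise. This function is $1$-Lipschitz in $x$
and $2$-Lipschitz in $\lambda$. We take $g_\lambda'(x)=1$ at $|x|=\lambda$.
Since $\emu_k=z-g_{\lambda_k}(z)$, expanding the square gives
\begin{align}
\label{eq:expand}
&nL(k)=C_1(k)+\|\xi\|^2-2n-2S(\lambda_k),\\
&S(\lambda)=\sum_{j=1}^n\left(\xi_jg_\lambda(z_j)-g_\lambda'(z_j)\right).
\end{align}

Let $k_0$ minimize $nL(k)+4\delta_nk$, and work on
$\Omega_n\cap\{\|\xi\|^2\le4n\}$. There $1\le\ov\le1+\delta_n\le2$ for large
$n$. The sum in (\ref{eq:criterion}) is at most $2k$, so
\begin{equation}
\label{eq:compare}
C_1(\ek)\le C_{\ov}(\ek)\le C_{\ov}(k_0)\le C_1(k_0)+4\delta_nk_0.
\end{equation}
Comparison with $k=n$ gives $C_{\ov}(\ek)\le2n\ov\le4n$ and $nL(k_0)\le8n$.
Hence $\lambda_k\le\|g_{\lambda_k}(z)\|\le5\sqrt n$ for both $k=\ek$ and
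$k=k_0$. Both thresholds therefore lie in the deterministic set
\begin{equation}
\Gamma=\{\lambda\in[0,5\sqrt n]:\|g_\lambda(\mu)\|\le7\sqrt n\}.
\end{equation}

We claim that $\E\sup_\Gamma|S|\le C\sqrt{n\log n}$. By Stein's lemma,
$\E S(\lambda)=0$. So $S(\lambda)$ is the sum of the centered versions of
\begin{equation}
\sum_j\xi_jg_\lambda(\mu_j),\qquad
\sum_j\xi_j(g_\lambda(z_j)-g_\lambda(\mu_j)),\qquad
-\sum_jg_\lambda'(z_j).
\end{equation}
The first is Gaussian with variance at most $49n$. The terms of the second
are independent and bounded in absolute value by $\xi_j^2$. Take a
$(1/n)$-net of $\Gamma$ with $O(n^{3/2})$ points. Gaussian tails,
Bernstein's inequality and a union bound show that the expected maximum of
these two centered sums on the net is $O(\sqrt{n\log n})$. The Lipschitz
property in $\lambda$ extends this to $\Gamma$ at a cost of $O(1)$. The
third centered sum is at most $6nD_n$ in absolute value, because
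$g_\lambda'$ has total variation at most six. This proves the claim.

By (\ref{eq:expand}) and (\ref{eq:compare}), on our event,
\begin{equation}
nL(\ek)\le nL(k_0)+4\delta_nk_0+4\sup_\Gamma|S|.
\end{equation}
Outside it, $nL(\ek)\le2\|\xi\|^2+4n\ov$. By (\ref{eq:crude}) and the
Cauchy--Schwarz inequality, this contributes $o(1)$ to the expectation.
Part (a) follows.

(b) Assume (i). Replacing $s$ by $\max\{s,\lceil n/2\rceil\}$ enlarges the
class and preserves (i). Then $\delta_n\to0$. Part (a) gives (ii), and
Lemma \ref{lemma:event} gives (iv) with $\widetilde\sigma^2=\ov$. Clearly
(ii) implies (iii).

Now suppose that (i) fails. After passing to a subsequence and decreasing
$s$, we may assume that $\rho\sqrt{\log n}\to A\in(0,\infty)$. Then
$Q_n\to1+2\pi/A^2$, and (\ref{eq:var-lower}) rules out (iv).

To rule out (iii), apply Lemma \ref{lemma:priors} with $\eta=1/2$. Along a
further subsequence, $v_1\to q>1$. By (b) and (c) of that lemma,
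$\Pi_0*N(0,1)$ converges weakly to $N(0,q)$. Dividing characteristic
functions shows that $\Pi_0$ converges weakly to $N(0,q-1)$. By (c), the
moments of both priors converge as well.

Suppose that $\emu$ satisfies (\ref{eq:match}). By the reduction to the two
models, we may assume that $\|\emu\|_n^2\le B_0$ and that
\begin{equation}
\label{eq:bayes-match}
\E_i\|\emu-\mu\|_n^2\le\min_k\E_iL(k)+o(1),\qquad i=0,1.
\end{equation}
In model 1, $\E_1L(0)=\E_1\|\mu\|_n^2\to0$. So $\|\emu\|_n\to0$ in
probability in model 1, and hence also in model 0. Since $\|\emu\|_n$ is
bounded, $\E_0\|\emu-\mu\|_n^2\to q-1$.

Let $Z\sim N(0,q)$, fix $\lambda>0$, and take
$k=\lfloor n\P[|Z|>\lambda]\rfloor$. In model 0, $\lambda_k\to\lambda$ in
probability. Also $L(k)\le2\|z\|_n^2+2\|\mu\|_n^2$ is uniformly integrable.
In the limiting Gaussian model, the posterior mean is $(1-1/q)Z$. With
$Y=(Z^2-\lambda^2)_+$, the Lipschitz property in $\lambda$ therefore gives
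\begin{equation}
\E_0L(k)\to q-1+\E[Y^2/Z^2]-2(1-1/q)\E Y.
\end{equation}
We have $\E[Y^2/Z^2]\le\lambda^{-2}\E Y^2$, and $\E Y^2/\E Y\to4q$ as
$\lambda\to\infty$ by the Gaussian tail expansion. For a large fixed
$\lambda$, the limit is thus less than $q-1$. This contradicts
(\ref{eq:bayes-match}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:regret}]
By passing to subsequences, it suffices to treat bounded $Q_n$ and
$Q_n\to\infty$. First let $Q_n$ be bounded. Then $\rho\ge c/\sqrt{\log n}$
and $\ell\sim\log n$. Also $Q_n-1\ge c\eps/\log n=n^{-o(1)}$, so errors of
order $n^{-c}$ are negligible in (\ref{eq:regret}).

\emph{Lower bound.} Fix $\eta\in(0,1)$ and use the reduction to the two
models. This is allowed since $B\to\infty$ and $v_i\ge1$. Let $f_i$ be the
density of $z_j$ in model $i$, and let $\psi_i=f_i'/f_i$. The posterior mean
of $\mu$ is $a_i=z+v_i\psi_i(z)$. It is a component-wise rule, so
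$\E_i\Ropt\le\E_i\|a_i-\mu\|_n^2$. By orthogonality of the posterior mean,
the integrated excess risk in model $i$, divided by $v_i$, is at least
\begin{equation}
r_i=\E_i\|\emu-a_i\|_n^2/v_i.
\end{equation}

We have $\int x\psi_i(x)f_i(x)\,dx=-1$. The fourth moments of $z_j$ and of
$\psi_i(z_j)=-\E_i[\xi_j\mid z_j]/\sqrt{v_i}$ are bounded in model $i$.
Hence, in that model,
\begin{equation}
\langle z,\psi_i(z)\rangle_n=-1+O_{\P}(n^{-1/2}).
\end{equation}
In model 1, $\|z\|_n^2=v_1+o_{\P}(1)$. By Lemma \ref{lemma:priors}(b), all
three statements hold in both models. Since $v_1-1=n^{-o(1)}$,
\begin{equation}
\|a_0-a_1\|_n\ge\frac{\langle a_0-a_1,z\rangle_n}{\|z\|_n}
=(1+o_{\P}(1))\frac{v_1-1}{\sqrt{v_1}}.
\end{equation}
The minimum of the two laws of $z$ is a measure of mass $1-o(1)$.
Minkowski's inequality under this measure gives
\begin{equation}
(1-o(1))\frac{v_1-1}{\sqrt{v_1}}\le\sqrt{r_0}+\sqrt{v_1r_1}
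\le(1+\sqrt{v_1})\sqrt{\max\{r_0,r_1\}}.
\end{equation}
Thus $\max\{r_0,r_1\}\ge(1-o(1))(1-v_1^{-1/2})^2$. By (\ref{eq:v1}) and
concavity, $1-v_1^{-1/2}\ge(1-\eta)(1-Q_n^{-1/2})$. Let $\eta\to0$.

\emph{Estimation of $\psi$.} Let $\sigma=1$, and let $f,\psi$ be as in
(\ref{eq:tweedie}). If the index $j$ is drawn uniformly at random, then
$z_j$ has density $f$ and $\psi(z_j)=-\E[\xi_j\mid z_j]$. Jensen's
inequality gives
\begin{equation}
\label{eq:jensen}
\int\psi^2f\le1,\qquad\int\psi^4f\le3,\qquad
e^{\psi(x)^2/2}\le\frac1{\sqrt{2\pi}f(x)}.
\end{equation}
The last bound is also used in \cite{JZ2009}.

On $\Omega_n$ we have $1\le\ov\le C$, by (\ref{eq:ratios}) and boundedness
of $U/T$. The derivatives $f''$ and $f'''$ are bounded by absolute
constants. Integration by parts and Taylor's formula therefore give
\begin{equation}
\sup|\ef-f|+\sup|\ef'-f'|\le C(d_n/h+h)\le Cn^{-1/4}\log n.
\end{equation}
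Where $f\ge n^{-1/5}$, (\ref{eq:jensen}) gives $|\psi|\le\sqrt{\log n}$,
and hence $|\epsi-\psi|\le Cn^{-1/20}(\log n)^2$. The remaining set has
small mass: splitting it at $|x|=n^{1/6}$ gives
\begin{equation}
\int_{f<n^{-1/5}}f\le2n^{1/6-1/5}+(B+1)n^{-1/3}\le Cn^{-1/30}.
\end{equation}
On this set we use $|\epsi|\le\log n$, the fourth moment bound in
(\ref{eq:jensen}), and the Cauchy--Schwarz inequality. With
$\Delta=\|\epsi(z)-\psi(z)\|_n$, we conclude that
\begin{equation}
\label{eq:Delta}
\E[\Delta^2I_{\Omega_n}]\le Cn^{-c},
\end{equation}
where $I_{\Omega_n}$ is the indicator of $\Omega_n$.

\emph{Upper bound.} Let $e^*=\xi+\psi(z)$ be the error of the optimal rule.
Then $\E\|e^*\|_n^2=\Ropt\le1$ and $\E\langle e^*,\psi(z)\rangle_n=0$. By
independence of the coordinates and (\ref{eq:jensen}),
\begin{equation}
\label{eq:fluct}
\E\langle e^*,\psi(z)\rangle_n^2\le C/n,\qquad
\E(\|\psi(z)\|_n-1)_+^2\le3/n.
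\end{equation}
Let $v$ be $v^*$ or $\ov$, and let $\emu=z+v\epsi(z)$. In both cases
$0\le v\le\ov$, so $\|\emu-z\|_n\le\sqrt{\ov}\log n$. By (\ref{eq:crude}),
$\Omega_n^c$ contributes $o(1/n)$ to the risk. On $\Omega_n$, $v$ is bounded.
Omitting the argument $z$, we have
\begin{equation}
\emu-\mu-e^*=(v-1)\psi+v(\epsi-\psi)=(v-1)\epsi+(\epsi-\psi).
\end{equation}
Use the first form for the inner product with $e^*$ and the second for the
squared norm. Since $\sqrt{\eI}\le\|\psi(z)\|_n+\Delta$, the bounds
(\ref{eq:Delta}) and (\ref{eq:fluct}) give
\begin{align}
\label{eq:main-term}
&\E\|\emu-\mu\|_n^2-\Ropt\le\E[(v-1)^2\eI\,I_{\Omega_n}]+Cn^{-c},\\
\label{eq:I-bound}
&\E[(\sqrt{\eI}-1)_+^2I_{\Omega_n}]\le Cn^{-c}.
\end{align}

On $\Omega_n$ we have $v_-\le1\le v_+$, and we claim that
\begin{equation}
\label{eq:geometric}
|v^*-1|\sqrt{\eI}\le1-\sqrt{v_-/v_+}+(\sqrt{\eI}-1)_+.
\end{equation}
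Put $w=\min\{v_+,1/\eI\}$, so that $v^*=\sqrt{v_-w}$. There are three cases.
\begin{itemize}
\item If $v^*\ge1$, the left side is at most
$(v^*-v_-)/\sqrt w=\sqrt{v_-}(1-\sqrt{v_-/w})$.
\item If $v^*<1$ and $w=v_+$, then $\eI\le1$, and the left side is at most
$1-\sqrt{v_-v_+}$.
\item If $v^*<1$ and $w=1/\eI$, the left side equals
$\sqrt{\eI}-\sqrt{v_-}$.
\end{itemize}
Each case gives (\ref{eq:geometric}). By (\ref{eq:ratios}) and concavity,
$1-\sqrt{v_-/v_+}\le(1+o(1))(1-Q_n^{-1/2})$. Together with
(\ref{eq:main-term}) and (\ref{eq:I-bound}), this shows that $\emu^*$
attains (\ref{eq:regret}).

For $v=\ov$, the same two displays and (\ref{eq:ratios}) bound the excess
risk by $(1+o(1))(U(\rho)/\log n)^2$. If $Q_n\to1$, the right side of
(\ref{eq:regret}) is asymptotic to $(T(\rho)/(2\log n))^2$. This proves the
last assertion.

\emph{The case $Q_n\to\infty$.} Least squares has excess risk at most
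$\sigma^2$. Here $\rho\sqrt{\log n}\to0$. So, for each $A>0$, the class
eventually contains the class with $\lceil An/\sqrt{\log n}\rceil$
guaranteed zeros. The lower bound for that class tends to
$(1-A/\sqrt{A^2+2\pi})^2$. Letting $A\to0$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{SA2019} S. Arlot, Minimal penalties and the slope heuristics: a
survey, arXiv:1901.07277, 2019.

\bibitem{BGH2009} Y. Baraud, C. Giraud, S. Huet, Gaussian model selection
with an unknown variance, Ann. Statist. 37 (2009).

\bibitem{BM2007} L. Birg\'e, P. Massart, Minimal penalties for Gaussian
model selection, Probab. Theory Related Fields 138 (2007).

\bibitem{LB1995} L. Breiman, Better subset regression using the
nonnegative garrote, Technometrics 37 (1995).

\bibitem{BG2009} L. D. Brown, E. Greenshtein, Nonparametric empirical Bayes
and compound decision approaches to estimation of a high-dimensional
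vector of normal means, Ann. Statist. 37 (2009).

\bibitem{BM2005} C. Butucea, C. Matias, Minimax estimation of the noise
level and of the deconvolution density in a semiparametric convolution
model, Bernoulli 11 (2005).

\bibitem{CJ2010} T. T. Cai, J. Jin, Optimal rates of convergence for
estimating the null density and proportion of nonnull effects in
large-scale multiple testing, Ann. Statist. 38 (2010).

\bibitem{CCNT2021} L. Comminges, O. Collier, M. Ndaoud, A. B. Tsybakov,
Adaptive robust estimation in sparse vector model, Ann. Statist. 49 (2021).

\bibitem{DD1988} D. L. Donoho, One-sided inference about functionals of a
density, Ann. Statist. 16 (1988).

\bibitem{DJ1994} D. L. Donoho, I. M. Johnstone, Ideal spatial adaptation by
wavelet shrinkage, Biometrika 81 (1994).

\bibitem{DJ1995} D. L. Donoho, I. M. Johnstone, Adapting to unknown
smoothness via wavelet shrinkage, J. Amer. Statist. Assoc. 90 (1995).

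\bibitem{WF1971} W. Feller, An Introduction to Probability Theory and Its
Applications, Vol. II, 2nd ed., Wiley, 1971.

\bibitem{HG1998} H.-Y. Gao, Wavelet shrinkage denoising using the
non-negative garrote, J. Comput. Graph. Statist. 7 (1998).

\bibitem{GHV2012} C. Giraud, S. Huet, N. Verzelen, High-dimensional
regression with unknown variance, Statist. Sci. 27 (2012).

\bibitem{KH2016} K. Hagiwara, Adaptive scaling for soft-thresholding
estimator, arXiv:1601.08002, 2016.

\bibitem{KH2018} K. Hagiwara, On an improvement of LASSO by scaling,
arXiv:1808.07260, 2018.

\bibitem{KH2021} K. Hagiwara, Bridging between soft and hard thresholding
by scaling, arXiv:2104.09703, 2021.

\bibitem{JMB1997} M. Jansen, M. Malfait, A. Bultheel, Generalized cross
validation for wavelet thresholding, Signal Processing 56 (1997).

\bibitem{JZ2009} W. Jiang, C.-H. Zhang, General maximum likelihood
empirical Bayes estimation of normal means, Ann. Statist. 37 (2009).

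\bibitem{JC2007} J. Jin, T. T. Cai, Estimating the null and the proportion
of nonnull effects in large-scale multiple comparisons, J. Amer. Statist.
Assoc. 102 (2007).

\bibitem{SK2024} S. Kotekal, Variance estimation in compound decision
theory under boundedness, Advances in Neural Information Processing
Systems 37 (2024).

\bibitem{KG2024} S. Kotekal, C. Gao, Optimal estimation of the null
distribution in large-scale inference, arXiv preprint, 2024.

\bibitem{CM2002} C. Matias, Semiparametric deconvolution with unknown noise
variance, ESAIM Probab. Stat. 6 (2002).

\bibitem{HR1956} H. Robbins, An empirical Bayes approach to statistics,
Proc. Third Berkeley Symp. Math. Statist. Probab., Vol. 1, 1956.

\bibitem{SV2010} M. Schwarz, S. Van Bellegem, Consistent density
deconvolution under partially known error distribution, Statist. Probab.
Lett. 80 (2010).

\bibitem{CS1981} C. Stein, Estimation of the mean of a multivariate normal
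distribution, Ann. Statist. 9 (1981).

\bibitem{TDJ2025} J. Tachella, M. Davies, L. Jacques, UNSURE:
self-supervised learning with unknown noise level and Stein's unbiased
risk estimate, International Conference on Learning Representations, 2025.

\end{thebibliography}

\end{document}
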